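\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nikol}{\mathcal{N}_p(\beta,C)}
\newcommand{\pow}[1]{^{\langle #1\rangle}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{The minimax risk of density estimation\\ in every dimension and every $L^p$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax $L^p$ risk over Nikol'skii classes of densities on $\R^d$, for every sample size $n$, every dimension $d$ and every $p\in[1,\infty]$, up to constants that depend only on the smoothness $\beta$. For $p\ge2$ and a class of radius one, the risk is of order
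\[
\min(p,d)^{\gamma}\left(\frac{\min(p,\log (en))}{n}\right)^{\frac{\beta}{2\beta+d}},
\qquad \gamma=\max\{\min(\beta,1),\beta/2\}.
\]
For fixed $p<\infty$ this is smaller by a factor of $d$ than the rate stated by McDonald (2017), and so it disproves the lower bound of that paper. Consistency is then possible exactly when $d=o(\log n)$. A minimum distance estimator attains the rate, while product kernel estimators miss it already for $p=2$.
\end{abstract}

\section{Introduction}

A density on $\R^d$ with $\beta$ derivatives can be estimated from $n$ observations with error of order $n^{-\beta/(2\beta+d)}$. This formula is the usual way to express the curse of dimensionality, but it hides a constant that depends on $d$. If the dimension increases with the sample size, the constant matters as much as the rate. When $d$ is about $\log n/\log\log n$, for example, $n^{-\beta/(2\beta+d)}$ is only a negative power of $d$. A polynomial factor in $d$ then decides whether the density can be estimated at all.

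\citet{McDonald2017} posed the problem of finding this factor for Nikol'skii classes. For $\beta>1$, $2\le p<\infty$ and $n$ large enough, he stated that the minimax $L^p$ risk is of order
\begin{equation}\label{eq:old}
\left(d^d/n^\beta\right)^{\frac1{2\beta+d}}\asymp d\,n^{-\frac{\beta}{2\beta+d}},
\end{equation}
with constants free of $n$ and $d$, and that kernel estimators achieve it. We show that one can do better than \eqref{eq:old}, and we find the correct factor. It is a power of $\min(p,d)$. Thus it stays bounded for each finite $p$, and it grows polynomially with $d$ for the uniform norm.

In the rest of this section we fix the framework, define the estimator and review earlier work. Section~\ref{sec:main} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, Section~\ref{sec:kernel} treats kernel estimators, and Section~\ref{sec:discussion} lists some open questions.

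\subsection{The Minimax Framework}

We observe independent $X_1,\dots,X_n\in\R^d$ with a common density $f$ in the class $\nikol$ defined below. The object of study is
\[
R=\inf_{\hat f}\sup_{f\in\nikol}\E_f\norm{\hat f-f}_p,
\]
where the infimum runs over all estimators. We want upper and lower bounds on $R$ whose ratio does not depend on $n$, $d$, $p$ or $C$. Bounds of this kind apply to every triangular array, however these parameters vary along it.

\subsection{Model and Notation}

For $\beta>0$ write $\beta=\ell+\alpha$ with $\ell$ an integer and $0<\alpha\le1$. For a multi-index $s$, $D^s$ is the weak partial derivative of order $|s|=\sum_i s_i$. We put $\Delta_tg=g(\cdot+t)-g$ and denote the coordinate vectors by $e_i$. The exponent conjugate to $p$ is $p'$, and $1/\infty=0$. The symbols $\wedge$ and $\vee$ mean minimum and maximum. The letters $a$ and $A$ stand for positive constants that \emph{depend only on $\beta$} and may differ between occurrences.

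\begin{definition}[Nikol'skii class]\label{def:class}
For $1\le p\le\infty$ and $g$ with weak derivatives up to order $\ell$, let
\[
[g]=\max_{|s|=\ell}\ \sup_{t\neq0}\frac{\norm{\Delta_tD^sg}_p}{\norm{t}_1^{\alpha}}.
\]
The class $\nikol$ consists of the probability densities $f$ on $\R^d$ with $[f]\le C$.
\end{definition}

This is the class of \citet{McDonald2017}, with a wider range of $p$. As in his upper bound, the increment condition is imposed at $|s|=\ell$. (For $\beta>1$, no density satisfies $\norm{\Delta_tf}_p\le C\norm{t}_1^\beta$.) The densities need not be bounded or compactly supported. They do belong to $L^p$: if $K$ is a bounded, compactly supported kernel of order $\ell$, then $K*f\in L^1\cap L^\infty$, and $f-K*f\in L^p$ by Taylor's formula.

\subsection{A Minimum Distance Estimator}\label{sec:estimator}

We cut $\R^d$ into cubes and compare a candidate density with the data on a fixed family of subsets of each cube. The subsets come from the Haar basis of $L^2[0,1)$. Give level $0$ to the constant function, and level $j\ge1$ to the $2^{j-1}$ Haar functions supported on dyadic intervals of length $2^{1-j}$. A tensor product of $d$ such functions has a vector of levels $m=(m_1,\dots,m_d)$. Let $W$ be the span of the tensor products with $|m|\le d$, a space of hyperbolic cross type.

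There are $\binom{2d}{d}\le4^d$ such vectors $m$. Each has at most $2^d$ basis functions, and the squares of these functions sum to a constant, namely their number. Hence
\begin{equation}\label{eq:W}
\dim W\le8^d,\qquad \norm{w}_\infty^2\le8^d\norm{w}_2^2\quad(w\in W).
\end{equation}

Let $\mathcal S$ consist of the sets $\{w>0\}$, $w\in W$, and the axis-parallel boxes in $[0,1)^d$ with rational vertices. This family is countable. Given a bandwidth $h>0$, each cell $Q=h(z+[0,1)^d)$, $z\in\mathbb Z^d$, carries the copy $\mathcal S_Q=\{h(z+S):S\in\mathcal S\}$. For a signed measure $\mu$, or a function identified with the measure it defines, set
\[
\norm{\mu}_{(h)}=\Big(\frac8h\Big)^{d/p'}\Big\lVert\Big(\sup_{S\in\mathcal S_Q}|\mu(S)|\Big)_Q\Big\rVert_{\ell^p}.
\]

\begin{definition}\label{def:est}
Let $P_n$ be the empirical measure. A \emph{minimum distance estimator} with bandwidth $h$ is an estimator $\hat f_h$ with values in $\nikol$ such that
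\[
\norm{\hat f_h-P_n}_{(h)}\le\inf_{g\in\nikol}\norm{g-P_n}_{(h)}+Ch^\beta.
\]
\end{definition}

Such an estimator exists. Since $\norm{g}_{(h)}\le(8/h)^{d/p'}\norm g_1$, we may fix an $L^1$-dense sequence in $\nikol$ and select its first member that satisfies the inequality. This selection is measurable.

\subsection{Related Work}

For fixed $d$ and $p$ the rates are classical. For finite $p$ they are due to Ibragimov and Hasminskii \citep[see][]{HI1990}. \citet{GL2014} survey the subject and treat adaptation, and \citet{Lepski2013} treats the uniform norm. These results do not determine how the risk depends on $d$. The closest work to ours is \citet{McDonald2017}, and we know of no later improvement or correction of it. Growing dimension is also considered by \citet{IS2007}, for tensor product Hilbert spaces in white noise, and by \citet{BM2024}, who describe the fluctuations of kernel estimators when $d$ is proportional to $\log n$.

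Approximation theory has noiseless counterparts of our result at $p=2$ and $p=\infty$. For the periodic Sobolev ball $\norm g_2^2+\sum_i\norm{\partial_i^\beta g}_2^2\le1$, the $m$th approximation number in $L^2$ is of order $d^{-1/2}m^{-\beta/d}$ once $m\ge2^d$ \citep{KSU2014,KMU2016}; see also \citet{CW2017}. Bounding each derivative separately multiplies the radius by $\sqrt d$, which suggests our answer for $p=2$. For uniform recovery of $C^r$ functions from point values, \citet{Krieg2019} obtains the factor $d^{r/2}$ for even $r$, and the factor $d$ for $r=1$, which goes back to Sukharev. These agree with our exponent at $p=\infty$, and the radial bump that we use for $\beta>2$ is taken from his lower bound.

Several of our tools are borrowed. Minimum distance estimation over a Vapnik--Chervonenkis (VC) class comes from \citet{Yatracos1985} and \citet{DL2001}. Fitting in a weak norm and passing to a strong norm by an interpolation inequality is the method of \citet{Nemirovski1985}. We move between $L^p$ and $L^2$ by the map of \citet{Mazur1929} and the Stroock--Varopoulos inequality \citep{Varopoulos1985}. Such arguments were used to prove $L^p$ Poincar\'e inequalities by \citet{Matousek1997} and \citet{HMO2017}. Our main new step is to use them to construct a small family of test sets, which yields an interpolation inequality with the right dependence on both $d$ and $p$ (Lemma~\ref{lem:key}).

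\section{Main results}\label{sec:main}

Throughout the paper,
\[
k=p\wedge d,\qquad \lambda=p\wedge\log(en),\qquad q=2\vee p',\qquad \theta=\frac{d}{p'\beta+d},\qquad h_n=\Big(\frac\lambda n\Big)^{\frac1{q\beta+d}}\le1,
\]
and
\[
\gamma=\begin{cases}\beta,&0<\beta\le1,\\ 1,&1\le\beta\le2,\\ \beta/2,&\beta\ge2.\end{cases}
\]
We begin with the bound that applies to all estimators.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\beta>0$ there is $a>0$ such that, for all $n,d\ge1$, $p\in[1,\infty]$ and $C>0$,
\[
\inf_{\hat f}\sup_{f\in\nikol}\E_f\norm{\hat f-f}_p\ \ge\ a\,C^\theta(p\wedge d)^\gamma\left(\frac{p\wedge\log(en)}{n}\right)^{\frac{\beta}{q\beta+d}}.
\]
\end{theorem}

The estimator of Definition~\ref{def:est} matches it when the bandwidth is chosen by an oracle.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\beta>0$ there is $A<\infty$ such that, for all $n,d\ge1$, $p\in[1,\infty]$ and $C>0$, the choice $h=512\,(Ck^\gamma)^{-1/(\beta+d/p')}h_n$ gives
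\[
\sup_{f\in\nikol}\E_f\norm{\hat f_h-f}_p\ \le\ A\,C^\theta(p\wedge d)^\gamma\left(\frac{p\wedge\log(en)}{n}\right)^{\frac{\beta}{q\beta+d}}.
\]
\end{theorem}

Neither theorem needs a minimum sample size. For fixed $C$ and $p\in[2,\infty)$ they give $R\asymp n^{-\beta/(2\beta+d)}$ uniformly in $n$ and $d$. Consequently Theorem~1 of \citet{McDonald2017} cannot hold with a constant independent of $d$. In its proof the Kullback--Leibler condition bounds the number of bumps from below, but it is applied as a bound from above.

The discrepancy can be checked directly when $p=\beta=2$. Then $\norm{\sum_i\partial_i^2f}_2\le dC$. Invert the empirical characteristic function on the Euclidean ball of radius $\sqrt d/h$, whose volume is at most $(2\pi e)^{d/2}h^{-d}$. By Plancherel's identity the bias is at most $Ch^2$ and the integrated variance is at most $1/(nh^d)$. Hence $R\le(1+C)n^{-2/(4+d)}$ for all $n$ and $d$.

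The two theorems give a necessary and sufficient condition for consistency.

\begin{corollary}\label{cor}
Fix $\beta$ and $C$. Let $d$ and $p$ depend on $n$, with $p$ bounded away from $1$. Then $R\to0$ if and only if
\[
n^{1/d}\big/(p\wedge d)^{\gamma/\beta}\to\infty.
\]
\end{corollary}

\begin{proof}
Put $t=d^{-1}\log n-(\gamma/\beta)\log k$. We have $R\asymp e^{-\beta y}$, where $y=\log(1/h_n)-(\gamma/\beta)\log k\le t$. For the converse, note that $\gamma\le\beta$, so $\lambda\le1+dt+d^2\le e^d(1+t)$ when $t\ge0$. Therefore
\[
(1+q\beta/d)\,y=t-\frac{\log\lambda+q\gamma\log k}{d}\ge t-1-\log(1+t)-q\beta .
\]
Since $q$ is bounded, $y\to\infty$ if and only if $t\to\infty$.
\end{proof}

For fixed $1<p<\infty$ the condition reads $d=o(\log n)$. The sufficient condition of \citet{McDonald2017} was $d=o(\log n/\log\log n)$. For $p=\infty$ the threshold lies at $d\sim(\beta/\gamma)\log n/\log\log n$.

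Our last result concerns the kernel estimators of that paper. We absorb the bandwidth into the kernel and write
\[
\tilde f_G(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad K(u)=G(u_1)\cdots G(u_d).
\]

\begin{proposition}[Product kernels]\label{prop:kernel}
Let $p=2$ and $\beta>1$. For all $n,d\ge1$, $C>0$ and $G\in L^1(\R)\cap L^2(\R)$ with $\int G=1$,
\[
\sup_{f\in\mathcal N_2(\beta,C)}\E_f\norm{\tilde f_G-f}_2\ge a\,C^\theta\min\left\{1,\ \sqrt d\,n^{-\frac\beta{2\beta+d}}\right\}.
\]
\end{proposition}

So even if $G$ is tuned to $n$ and $d$, these estimators can be uniformly consistent only for $d=O(\log n/\log\log n)$.

\paragraph{A normalization.}
Replacing $f$ by $\sigma^df(\sigma\,\cdot)$ multiplies $L^p$ distances by $\sigma^{d/p'}$ and $[f]$ by $\sigma^{\beta+d/p'}$. Thus $R$ is exactly proportional to $C^\theta$. Definition~\ref{def:est} and the bandwidth in Theorem~\ref{thm:upper} respect this change of scale. In proving the two theorems we may therefore assume that
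\begin{equation}\label{eq:normal}
C=k^{-\gamma}.
\end{equation}
Then $C^\theta k^\gamma=k^{\gamma(1-\theta)}$ lies between $1$ and $A$, because $k\le2$ for $p\le2$, and $k^{1-\theta}\le d^{2\beta/d}\le e^\beta$ for $p\ge2$. It remains to show that $R\ge ah_n^\beta$, and that $\hat f_h$ has risk at most $Ah_n^\beta$ when $h=512h_n$.

\section{Lower bound for density estimation}\label{sec:lower}

We use the standard reduction to testing \citep[Chapter~2]{Tsybakov2009}. Each alternative has $N$ bumps, and each bump sits in one of $M$ possible places. The choice of $M$ produces the factor $\lambda$, and the shape of the bump produces the factor $k^\gamma$.

\begin{lemma}\label{lem:fano}
Let $N\ge1$ and $M\ge4$. Let $b_{jl}$, $j\le N$, $l\le M$, be translates of a function $b\ge0$ that are positive on disjoint sets, and let $f_0\ge0$. Suppose that the functions
\[
f_\omega=f_0+\sum_{j=1}^Nb_{j\omega_j},\qquad\omega\in\{1,\dots,M\}^N,
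\]
satisfy $\int f_\omega\le1$ and $[f_\omega]\le C/2$, and that $n\int b_{jl}^2/f_0\le\frac1{16}\log M$ for all $j,l$. Then $R\ge\frac3{16}N^{1/p}\norm b_p$.
\end{lemma}

\begin{proof}
All the $f_\omega$ have the same integral. Add the missing mass to $f_0$ as a multiple of a smooth density, dilated until its seminorm is below $C/2$. Now $f_\omega\in\nikol$, and the last hypothesis still holds.

Draw $\omega$ uniformly. Given $\hat f$, let $\hat\omega$ minimize $\norm{\hat f-f_{\hat\omega}}_p$, and let $H$ be the Hamming distance from $\hat\omega$ to $\omega$. Then
\[
\norm{\hat f-f_\omega}_p\ge\tfrac12\norm{f_{\hat\omega}-f_\omega}_p\ge\tfrac12(H/N)N^{1/p}\norm b_p .
\]
If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of the sample is at most $n\int(f_\omega-f_{\omega'})^2/f_0\le\frac18\log M$. Condition on all coordinates but the $j$th. Fano's inequality gives $\mathbb P(\hat\omega_j\ne\omega_j)\ge1-\frac18-\log2/\log M\ge\frac38$. Hence $\E H\ge3N/8$.
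\end{proof}

\paragraph{The bump.}
Let $U=\{x\in\R^d:\norm x_1<3d\}$. Its volume is $(6d)^d/d!\le(6e)^d$. Write $|g|_j=\max_{|s|=j}\norm{D^sg}_p$. For $|s|=\ell$ we have $\norm{\Delta_tD^sg}_p\le\min(2|g|_\ell,\norm t_1|g|_{\ell+1})$, and so
\begin{equation}\label{eq:interp}
[g]\le2\,|g|_\ell^{1-\alpha}\,|g|_{\ell+1}^\alpha .
\end{equation}

\begin{lemma}\label{lem:bump}
There is a smooth nonzero $\phi\ge0$, vanishing outside $U$, with the following property. If the sets $x_j+hU$ are disjoint and $g=\sum_jc_j\phi((\cdot-x_j)/h)$ is a finite sum, then $[g]\le Ak^{-\gamma}h^{-\beta}\norm g_p$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. On $\R^m$ define $\phi_m(x)=\chi\big(m^{-1}\sum_i\zeta(x_i)\big)$, where
\[
\zeta(y)=\sqrt{1+y^2},\ \ \nu(j)=j\wedge1\quad\text{if }\beta\le2;\qquad
\zeta(y)=y^2,\ \ \nu(j)=j/2\quad\text{if }\beta>2 .
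\]
We claim that $\norm{D^s\phi_m}_\infty\le Am^{-\nu(|s|)}$ for $1\le|s|\le\ell+1$. In the first case the derivatives of $\zeta$ are bounded, and every term in the chain rule contains a factor $1/m$. In the second case $\phi_m(x)=\Phi(x/\sqrt m)$ with $\Phi(z)=\chi(\norm z_2^2)$, and $D^s\Phi$ is a sum of at most $A$ terms $\chi^{(j)}(\norm z_2^2)z^{s'}$, each bounded by $A$.

In both cases $\phi_m=1$ on $[-1,1]^m$, and $\phi_m$ vanishes unless $\norm x_1<3m$. Comparing the volumes of these two sets gives
\[
\norm{D^s\phi_m}_p\le A(3e)^{m/p}m^{-\nu(|s|)}\norm{\phi_m}_p .
\]
Split the $d$ coordinates into blocks with sizes $m\in[k/2,2k]$, so that $m/p\le2$. Let $\phi$ be the tensor product of the corresponding $\phi_m$. It vanishes outside $U$. A derivative of order $j$ acts on at most $j$ blocks, and $\nu$ is subadditive, so $|\phi|_j\le Ak^{-\nu(j)}\norm\phi_p$ for $j\le\ell+1$. By disjointness, $|g|_j\le Ak^{-\nu(j)}h^{-j}\norm g_p$. Now use \eqref{eq:interp} and the identity $(1-\alpha)\nu(\ell)+\alpha\nu(\ell+1)=\gamma$.
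\end{proof}

\paragraph{Size of the perturbations.}
Assume \eqref{eq:normal}. Given $h$ and $N$, let $b$ be the multiple of $\phi(\cdot/h)$ with
\begin{equation}\label{eq:b}
N^{1/p}\norm b_p=\eps h^\beta,
\end{equation}
where $\eps>0$ will be small and depend only on $\beta$. We place the $b_{jl}$ on disjoint translates of $hU$, each of volume at most $(6eh)^d$.

\paragraph{The densities for $p\le2$.}
Take $N=n$, $M=4$, $h=(6e)^{-1}n^{-1/(p'\beta+d)}$ and $f_0=\sum_{j,l}b_{jl}$. Since $\lambda\le2$, we have $h\ge h_n/(12e)$. Also $\norm{f_\omega}_p\le5\eps h^\beta$, so Lemma~\ref{lem:bump} gives $[f_\omega]\le A\eps C$. By H\"older's inequality,
\[
n\int b_{jl}^2/f_0=n\norm b_1\le n\norm b_p(6eh)^{d/p'}=\eps h^\beta\big(n(6eh)^d\big)^{1/p'}\le\eps .
\]
In particular $\int f_\omega=5n\norm b_1\le5\eps$.

\paragraph{The densities for $p>2$.}
Take $h=h_n/2000$. Choose a maximal family of disjoint translates of $hU$ with centers in $[-\frac12,\frac12]^d$. The corresponding translates of $2hU$ cover this cube, so the family has at least $J=(12eh)^{-d}$ members. Because $n/\lambda\ge1\vee e^{\lambda/2-1}$,
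\[
J\ge8e\,h_n^{-d}\ge8e\,(n/\lambda)^{1/(2\beta+1)}\ge8e^{\lambda/(4\beta+2)} .
\]
Let $M=4\lceil e^{\lambda/(4\beta+2)}\rceil\le J$, and let $N$ be the integer part of $J/M$. The number $V=N(6eh)^d$ lies between $2^{-d}/(2M)$ and $1$. Since $\lambda\le p$, we have $(2M)^{2/p}\le16e$. H\"older's inequality and \eqref{eq:b} now give
\begin{equation}\label{eq:bnorms}
N\norm b_1\le\eps h^\beta V^{1/p'}\le\eps,\qquad
\norm b_2^2\le\eps^2h^{2\beta}(6eh)^dV^{-2/p}\le16e\,\eps^2h^{2\beta}(12eh)^d .
\end{equation}

For the base function take
\[
f_0(x)=\eps(12e)^{-d}\,\chi\Big(\frac1d\sum_{i=1}^d\sqrt{1+x_i^2}\Big).
\]
It vanishes outside $U$, and its derivatives up to order $\ell+1$ are bounded by $A\eps(12e)^{-d}$. Hence $\int f_0\le\eps$, and \eqref{eq:interp} gives $[f_0]\le A\eps2^{-d}\le A\eps k^{-\gamma}$. Together with Lemma~\ref{lem:bump} and \eqref{eq:bnorms}, this shows that $[f_\omega]\le A\eps C$ and $\int f_\omega\le2\eps$.

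All bumps lie in $\{\norm x_1\le d\}$, where $f_0=\eps(12e)^{-d}$. Since $(12e)^2<2000$,
\[
n\int b_{jl}^2/f_0\le16e\,\eps\,(12e)^{2d}\,nh^{2\beta+d}\le16e\,\eps\,nh_n^{2\beta+d}=16e\,\eps\lambda\le A\eps\log M .
\]

\paragraph{Completing the result.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both cases the hypotheses of Lemma~\ref{lem:fano} hold once $\eps=\eps(\beta)$ is small enough. By \eqref{eq:b}, $R\ge\frac3{16}\eps h^\beta\ge ah_n^\beta$.
\end{proof}

\section{Upper bound for the minimum distance estimator}\label{sec:upper}

The error splits into a deterministic part and a stochastic part. The following inequality plays the role of a bias bound.

\begin{lemma}[Interpolation inequality]\label{lem:key}
For all $d\ge1$, $p\in[1,\infty]$, $h>0$ and $g\in L^p(\R^d)$ with $[g]<\infty$,
\[
\norm g_p\le A\,(p\wedge d)^\gamma h^\beta[g]+4\norm g_{(h)} .
\]
\end{lemma}

The idea, for $p\le d$, is to approximate a signed power of $g$ in $L^2$, where orthogonality is available. Raising the approximation to another power gives a test function that detects $g$. This test function is not in $W$, but its level sets are in $\mathcal S$.

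We need three preliminary lemmas. Write $y\pow r=\operatorname{sign}(y)|y|^r$, with $y\pow0=\operatorname{sign}(y)$. Part (ii) below is the Stroock--Varopoulos inequality.

\begin{lemma}\label{lem:point}
For real $y$ and $z$:
\begin{enumerate}
\item[(i)] $(y\pow{p/2}-z\pow{p/2})^2\le2^{2-p}|y-z|^p$ if $1\le p\le2$;
\item[(ii)] $(y\pow{p/2}-z\pow{p/2})^2\le\frac p2(y-z)(y\pow{p-1}-z\pow{p-1})$ if $2\le p<\infty$;
\item[(iii)] $y\pow{2/p}z\pow{2/p'}\ge y^2/p+z^2/p'-2(y-z)^2$ if $1\le p<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from subadditivity of $t^{p/2}$ when the signs agree, and from concavity when they differ. For (ii), apply the Cauchy--Schwarz inequality to $\frac p2\int_z^y|t|^{p/2-1}dt$ and use $p^2/(4(p-1))\le p/2$.

In (iii), if $yz\le0$ then $|y|,|z|\le|y-z|$, so $-(y-z)^2$ lies between the two sides. Otherwise we may take $y,z>0$. By Young's inequality, $F(y,z)=y^2/p+z^2/p'-y^{2/p}z^{2/p'}$ is nonnegative. By the inequality of arithmetic and geometric means, $F(y,z)+F(z,y)\le y^2+z^2-2yz$. Hence $F(y,z)\le(y-z)^2$.
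\end{proof}

Let $Y_j$ be uniform on $[-2^{-j},2^{-j}]$. With sums over $1\le i\le d$ and $0\le j\le d$, define
\[
T_{ij}g=\E\,g(\cdot+Y_je_i),\qquad L=\sum_{i,j}(I-T_{ij}),\qquad
\mathcal E(u,v)=\sum_{i,j}\E\int(\Delta_{Y_je_i}u)(\Delta_{Y_je_i}v).
\]
The operator $L$ is bounded on every $L^p$. Since $Y_j$ is symmetric, $\mathcal E(u,v)=2\int v\,Lu$ for $u\in L^p$ and $v\in L^{p'}$. Moreover $e^{-tL}g=\E\,g(\cdot+Z_t)$, where $Z_t$ is the sum over $(i,j)$ of a Poisson$(t)$ number of independent copies of $Y_je_i$. Thus $e^{-tL}$ is a contraction, and $\E\norm{Z_t}_1\le td$.

\begin{lemma}\label{lem:haar}
Let $\Pi$ be the orthogonal projection of $L^2(\R^d)$ onto the functions whose restriction to each unit cell is a translate of a member of $W$. Then $\norm{u-\Pi u}_2^2\le\mathcal E(u,u)/d$.
\end{lemma}

\begin{proof}
Let $E_{ij}$ average the $i$th variable over dyadic intervals of length $2^{-j}$. A function of one variable with mean $u_I$ on an interval $I$ satisfies $\int_I(u-u_I)^2=(2|I|)^{-1}\iint_{I\times I}(u(x)-u(y))^2$. Summing over intervals and integrating out the other variables gives $\norm{u-E_{ij}u}_2^2\le\E\norm{\Delta_{Y_je_i}u}_2^2$.

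The projection $I-E_{ij}$ keeps exactly the Haar tensors with $m_i>j$. So in $\sum_{i,j}\norm{u-E_{ij}u}_2^2$, a squared Haar coefficient with level vector $m$ is counted $\sum_i\big(m_i\wedge(d+1)\big)$ times. This count exceeds $d$ whenever $|m|>d$.
\end{proof}

The next lemma is the only place in the upper bound where the value of $\gamma$ matters.

\begin{lemma}\label{lem:small}
Let $\eps=1/20$. There is $\delta>0$, depending only on $\beta$, such that $\norm g_p=1$ and $[g]\le\delta k^{-\gamma}$ imply:
\begin{enumerate}
\item[(a)] $\sum_{i,j}\E\norm{\Delta_{Y_je_i}g}_p\le\eps d$;
\item[(b)] $\norm{g-e^{-tL}g}_p\le\eps$ for $0\le t\le k/d$;
\item[(c)] $\norm{g-T_{11}T_{21}\cdots T_{d1}g}_p\le\eps$ if $k=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\beta\le1$. The sum in (a) is at most $d\delta\sum_j2^{-j\beta}\le A\delta d$. The operators in (b) and (c) have the form $g\mapsto\E\,g(\cdot+Z)$ with $\E\norm Z_1\le k$. By Minkowski's and Jensen's inequalities, both norms are at most $[g]k^\beta\le\delta$.

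Suppose $\beta>1$. We use the Landau--Kolmogorov inequality
\begin{equation}\label{eq:LK}
\norm{\partial_i^mg}_p\le A[g]^{m/\beta},\qquad1\le m\le\ell .
\end{equation}
To verify it, fix a smooth, compactly supported function on $\R$ with integral one and vanishing moments of orders $1,\dots,\ell$. Let $S_\sigma$ be convolution with it, at bandwidth $\sigma$, in the $i$th variable only. Taylor's formula gives $\norm{\partial_i^mg-S_\sigma\partial_i^mg}_p\le A[g]\sigma^{\beta-m}$. Moving the derivatives to the kernel gives $\norm{S_\sigma\partial_i^mg}_p\le A\sigma^{-m}$. Optimizing over $\sigma$ proves \eqref{eq:LK}.

With $m=1$, \eqref{eq:LK} bounds the sum in (a) by $A\delta^{1/\beta}d$. Next, for $y>0$,
\[
g(\cdot+ye_i)+g(\cdot-ye_i)-2g=\int_0^y(\Delta_{ye_i}\partial_ig)(\cdot-\tau e_i)\,d\tau .
\]
If $\beta\le2$, this has $L^p$ norm at most $[g]y^\beta\le\delta y^\beta/k$. If $\beta>2$, its norm is at most $y^2\norm{\partial_i^2g}_p\le A\delta^{2/\beta}y^2/k$ by \eqref{eq:LK}. Put $\delta'=\delta^{1\wedge(2/\beta)}$. By symmetry of $Y_j$, in both cases
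\[
\norm{g-T_{ij}g}_p\le A\delta'2^{-j}/k .
\]
Hence the norm in (b) is at most $t\norm{Lg}_p\le A\delta'td/k\le A\delta'$. The $T_{i1}$ are contractions, so the norm in (c) is at most $\sum_i\norm{g-T_{i1}g}_p\le A\delta'$. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Replacing $g$ by a multiple of $g(h\,\cdot)$, we may assume $h=1$ and $\norm g_p=1$. Take $\eps$ and $\delta$ from Lemma~\ref{lem:small}. If $[g]>\delta k^{-\gamma}$, the inequality holds with $A=1/\delta$. So assume $[g]\le\delta k^{-\gamma}$. We must show that $\norm g_{(1)}\ge1/4$. Put $z_Q=\sup_{S\in\mathcal S_Q}|\int_Sg|$.

\emph{Step 1: large $p$.} Suppose $p>2\vee d$. The value of $T_{11}\cdots T_{d1}g$ at $x$ is the integral of $g$ over $x+[-\frac12,\frac12)^d$. If the lowest corner of this cube lies in the cell $Q$, the cube is a union of boxes in the cells $Q+\eta$, $\eta\in\{0,1\}^d$. The integral is therefore at most $\sum_\eta z_{Q+\eta}$ in absolute value. By Lemma~\ref{lem:small}(c), Minkowski's inequality and $p'\le2$,
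\[
1-\eps\le\norm{T_{11}\cdots T_{d1}g}_p\le2^d\norm z_{\ell^p}\le\norm g_{(1)} .
\]
From now on let $p\le2\vee d$.

\emph{Step 2: passing to $L^2$.} We find $g_1$ such that, with $u=g_1\pow{p/2}$,
\begin{equation}\label{eq:g1}
\norm{g_1}_p=\norm u_2=1,\qquad\norm{g-g_1}_p\le2\eps,\qquad\mathcal E(u,u)\le2\eps d .
\end{equation}
For $p\le2$ take $g_1=g$. Since $\norm{\Delta_tg}_p\le2$, Lemma~\ref{lem:point}(i) gives $\norm{\Delta_tu}_2^2\le2\norm{\Delta_tg}_p$, and Lemma~\ref{lem:small}(a) applies.

For $2<p\le d$ we have $k=p$. Let $\tau=p/d$ and $\bar g=\tau^{-1}\int_0^\tau e^{-tL}g\,dt$, so that $L\bar g=(g-e^{-\tau L}g)/\tau$. By Lemma~\ref{lem:small}(b), $\norm{g-\bar g}_p\le\eps$ and $\norm{L\bar g}_p\le\eps d/p$. Thus $g_1=\bar g/\norm{\bar g}_p$ satisfies $\norm{g-g_1}_p\le2\eps$ and $\norm{Lg_1}_p\le2\eps d/p$. Lemma~\ref{lem:point}(ii) and H\"older's inequality give
\[
\mathcal E(u,u)\le\frac p2\,\mathcal E\big(g_1,g_1\pow{p-1}\big)=p\int g_1\pow{p-1}Lg_1\le p\norm{Lg_1}_p\le2\eps d .
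\]

\emph{Step 3: a test function.} By \eqref{eq:g1} and Lemma~\ref{lem:haar}, $\norm{u-\Pi u}_2^2\le2\eps$. So $w=\Pi u/\norm{\Pi u}_2$ satisfies $\norm{u-w}_2^2=2(1-\norm{\Pi u}_2)\le4\eps$. Let $v=w\pow{2/p'}$, which has $\norm v_{p'}=1$. Integrating Lemma~\ref{lem:point}(iii) at the pair $(u(x),w(x))$ gives $\int g_1v\ge1-8\eps$. Hence
\[
\int gv\ge1-10\eps=\tfrac12 .
\]

\emph{Step 4: level sets.} The function $v$ is a nondecreasing odd function of $w$, and $W$ contains the constants. Therefore, for every cell $Q$ and $t>0$, the sets $Q\cap\{v>t\}$ and $Q\cap\{v<-t\}$ belong to $\mathcal S_Q$. Writing $v=\int_0^\infty(\mathbf 1_{\{v>t\}}-\mathbf 1_{\{v<-t\}})\,dt$, we get $|\int_Qgv|\le2z_Qv_Q$, where $v_Q=\sup_Q|v|$. For $p>1$, \eqref{eq:W} gives $v_Q^{p'}\le8^d\int_Qw^2$. So the sequence $(v_Q)$ has $\ell^{p'}$ norm at most $8^{d/p'}$, and this is also true for $p=1$. By H\"older's inequality,
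\[
\tfrac12\le\int gv\le2\cdot8^{d/p'}\norm z_{\ell^p}=2\norm g_{(1)} .\qedhere
\]
\end{proof}

We turn to the stochastic part. The bound below is exponential in $d$, but multiplying the bandwidth by an absolute constant cancels this factor.

\begin{lemma}\label{lem:var}
Let $f$ be any density. If $p\le2$, then
\[
\E_f\norm{P_n-f}_{(h)}\le A\Big(\frac{64^d}{nh^d}\Big)^{1/p'} .
\]
If $p>2$ and $nh^d\ge2\lambda$, then
\[
\E_f\norm{P_n-f}_{(h)}\le A\Big(\frac{512^d\,\lambda\,(1\vee\norm f_p)}{nh^d}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\pi_Q=\int_Qf$ and $N_Q=nP_n(Q)$. With independent random signs $\xi_i$, put
\[
Z_Q=\sup_{S\in\mathcal S_Q}\Big|P_n(S)-\int_Sf\Big|,\qquad B_Q=\sup_{S\in\mathcal S_Q}\Big|\sum_{i=1}^n\xi_i\mathbf 1_S(X_i)\Big|\le N_Q .
\]
Symmetrization gives $\E Z_Q^r\le(2/n)^r\E B_Q^r$ for $r\ge1$.

We use the following standard facts \citep[Chapters~3 and~4]{DL2001}. The positivity sets of a vector space of functions have VC dimension at most the dimension of the space. Boxes in $\R^d$ have VC dimension $2d$. For a class of VC dimension $D$ and any $N$ points, the expected supremum of the signed sum is at most an absolute constant times $\sqrt{DN}$.

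Applying these facts and \eqref{eq:W} to the two parts of $\mathcal S_Q$, we get $\E_\xi B_Q\le A\sqrt{8^dN_Q}$. By the bounded differences inequality, $B_Q$ exceeds this conditional mean by $t$ with conditional probability at most $e^{-t^2/(2N_Q)}$. Hence
\begin{equation}\label{eq:rad}
(\E_\xi B_Q^r)^{1/r}\le A\sqrt{8^d\,r\,N_Q},\qquad r\ge2 .
\end{equation}

If $p\le2$, then $\E_\xi B_Q^p\le N_Q^{2-p}(\E_\xi B_Q^2)^{p-1}\le A\,8^{d(p-1)}N_Q$. Since $\sum_QN_Q=n$, we get $\E\norm Z_{\ell^p}\le A(8^d/n)^{1/p'}$. This is the first claim.

If $p>2$, take $r=2\vee\lambda$, so that $r\le p$ and $r\le2\lambda\le nh^d$. Let $m=r/2$. A binomial variable $N$ with mean $\mu$ has $\E e^N\le e^{2\mu}$, which implies $(\E(N+1)^m)^{1/m}\le A(\mu+m)$. Writing $N$ as a sum of indicators then gives
\[
\E N^m\le\mu\,\E(N+1)^{m-1}\le A^m(\mu^m+m^m\mu).
\]
Combining this with \eqref{eq:rad},
\[
\E\norm Z_{\ell^p}\le\Big(\sum_Q\E Z_Q^r\Big)^{1/r}\le A\,8^{d/2}\Big(\sqrt{r\norm\pi_{\ell^m}/n}+r\,n^{1/r-1}\Big).
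\]
H\"older's inequality gives $\norm\pi_{\ell^m}\le h^{d(1-2/r)}\norm f_m$ and $\norm f_m\le1\vee\norm f_p$. After multiplying by $(8/h)^{d/p'}$ we obtain
\[
\E\norm{P_n-f}_{(h)}\le A\,8^{3d/2}\,(h^{-d})^{\frac1r-\frac1p}\left\{\Big(\frac{r(1\vee\norm f_p)}{nh^d}\Big)^{1/2}+r^{1/r}\Big(\frac r{nh^d}\Big)^{1-1/r}\right\}.
\]
The second term in braces is at most twice the first. The factor $(h^{-d})^{1/r-1/p}$ equals $1$ if $r=p$. Otherwise $r\ge\log n$, and the factor is at most $n^{1/r}\le e$ because $h^{-d}\le n$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume \eqref{eq:normal}, so that $h=512h_n$, and let $f\in\nikol$. Since $\norm f_{(8)}\le1$, Lemma~\ref{lem:key} at bandwidth $8$ shows that $\norm f_p\le A$. For $p>1$ we have $nh^d=512^d\lambda h_n^{-q\beta}\ge2\lambda$, and both parts of Lemma~\ref{lem:var} give
\[
\E_f\norm{P_n-f}_{(h)}\le Ah_n^\beta .
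\]
This also holds for $p=1$, where $h_n=1$. By Definition~\ref{def:est}, $[\hat f_h-f]\le2k^{-\gamma}$ and $\norm{\hat f_h-f}_{(h)}\le2\norm{P_n-f}_{(h)}+h^\beta$. Applying Lemma~\ref{lem:key} to $\hat f_h-f$ yields
\[
\E_f\norm{\hat f_h-f}_p\le Ah^\beta+8\,\E_f\norm{P_n-f}_{(h)}\le Ah_n^\beta .\qedhere
\]
\end{proof}

\section{Lower bound for product kernels}\label{sec:kernel}

A product kernel smooths every coordinate. On a product density, the $d$ resulting errors add up in square.

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
The family of estimators $\tilde f_G$ is invariant under changes of scale. So it suffices to treat one value of $C$, which we take large and depending only on $\beta$. Put $h=\norm G_2^{-2}$.

For the variance, dilate a fixed smooth density by a factor tending to infinity. It eventually lies in the class, and its $L^2$ norm tends to zero. The sample points move apart, so $\norm{\tilde f_G}_2^2\to\norm K_2^2/n$ in probability. By Fatou's lemma, the maximal risk is at least $(nh^d)^{-1/2}$.

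For the bias, let $T=1\vee(32\pi/h)$ and $\eta=\frac12T^{-\beta-1/2}$. With $\varphi$ the standard normal density, the mixture $F_0(y)=(1-\eta)\varphi(y)+\eta T\varphi(Ty)$ has $L^2$ norm between $1/4$ and $1$. Choose $\sigma\in[1,16]$ so that $F=\sigma F_0(\sigma\,\cdot)$ has $\norm F_2=1$. Then $\norm{F^{(j)}}_2\le A$ for $j\le\ell$, and $\norm{\Delta_yF^{(\ell)}}_2\le A|y|^\alpha$. The Fourier transform $\mathcal FF(\xi)=\int e^{i\xi y}F(y)\,dy$ is at least $\eta e^{-1/2}$ on $[-T,T]$.

Let $f=F^{\otimes d}$ and $|s|=\ell$. Because $\ell\ge1$, at most one coordinate has $s_i=\ell$. Shifting one coordinate at a time gives $\norm{\Delta_tD^sf}_2\le A(\norm t_1+\norm t_1^\alpha)$. Since also $\norm{D^sf}_2\le A$, we get $[f]\le A$. Thus $f$ is in the class. By Jensen's inequality its risk is at least
\[
B=\norm{F^{\otimes d}-(G*F)^{\otimes d}}_2 .
\]

If $\norm{G*F}_2\le1/2$, then $B\ge1/2$. Otherwise the projection of $F$ onto the line spanned by $G*F$ is $c\,G*F$ with $|c|\le2$. Let $\vartheta$ be the angle between $F$ and this line. As $\int|\mathcal FG|^2=2\pi/h$, the set where $|\mathcal FG|>1/4$ has measure at most $T$. So $|1-c\,\mathcal FG|\ge1/2$ on at least half of $[-T,T]$, and
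\[
\sin^2\vartheta=\frac1{2\pi}\int|1-c\,\mathcal FG|^2|\mathcal FF|^2\ge aT\eta^2\ge aT^{-2\beta}.
\]
The angle between $F^{\otimes d}$ and the line spanned by $(G*F)^{\otimes d}$ has cosine $\cos^d\vartheta$. Hence $B^2\ge1-\cos^{2d}\vartheta\ge a\min(1,dh^{2\beta})$.

Finally, for every $h>0$,
\[
\max\big\{(nh^d)^{-1/2},\sqrt d\,h^\beta\big\}\ge\sqrt d\,(dn)^{-\frac\beta{2\beta+d}}\ge e^{-\beta}\sqrt d\,n^{-\frac\beta{2\beta+d}} .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine how the minimax risk over $\nikol$ depends on $n$, $d$, $p$ and $C$ jointly. With $d$ and $p$ fixed they return the classical rates, including the slower rate for $p<2$, the impossibility of uniform consistency at $p=1$, and the logarithm at $p=\infty$. As $p$ increases there are two separate transitions. The factor $(p\wedge d)^\gamma$ stops growing at $p=d$, and the factor coming from the noise stops growing near $p=\log n$.

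Several questions remain open. Our estimator uses $\beta$ and $C$, and we have not shown that the same uniform bounds can be attained adaptively. We make no claim about its computational cost. Proposition~\ref{prop:kernel} covers only product kernels with non-random bandwidths. The example in Section~\ref{sec:main} shows that another linear estimator can be optimal for $p=2$, and we have not determined the best linear risk for general $p$. Finally, we have not tracked how the constants depend on $\beta$, which would be needed to let the smoothness grow with the dimension.

\begin{thebibliography}{99}

\bibitem[Biroli and M\'ezard(2024)]{BM2024}
G.~Biroli and M.~M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

\bibitem[Chen and Wang(2017)]{CW2017}
J.~Chen and H.~Wang. Preasymptotics and asymptotics of approximation numbers of anisotropic Sobolev embeddings. \emph{J. Complexity}, 39, 2017. arXiv:1607.01865.

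\bibitem[Devroye and Lugosi(2001)]{DL2001}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Goldenshluger and Lepski(2014)]{GL2014}
A.~Goldenshluger and O.~Lepski. On adaptive minimax density estimation on $\R^d$. \emph{Probab. Theory Related Fields}, 159, 2014. arXiv:1210.1715.

\bibitem[Hasminskii and Ibragimov(1990)]{HI1990}
R.~Hasminskii and I.~Ibragimov. On density estimation in the view of Kolmogorov's ideas in approximation theory. \emph{Ann. Statist.}, 18, 1990.

\bibitem[Heilman et~al.(2017)]{HMO2017}
S.~Heilman, E.~Mossel and K.~Oleszkiewicz. Strong contraction and influences in tail spaces. \emph{Trans. Amer. Math. Soc.}, 369, 2017.

\bibitem[Ingster and Suslina(2007)]{IS2007}
Yu.~I. Ingster and I.~A. Suslina. On estimation and detection of a function from tensor product spaces. \emph{Zap. Nauchn. Sem. POMI}, 351, 2007.

\bibitem[Krieg(2019)]{Krieg2019}
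D.~Krieg. Uniform recovery of high-dimensional $C^r$-functions. \emph{J. Complexity}, 50, 2019. arXiv:1805.06220.

\bibitem[K\"uhn et~al.(2014)]{KSU2014}
T.~K\"uhn, W.~Sickel and T.~Ullrich. Approximation numbers of Sobolev embeddings: sharp constants and tractability. \emph{J. Complexity}, 30, 2014.

\bibitem[K\"uhn et~al.(2016)]{KMU2016}
T.~K\"uhn, S.~Mayer and T.~Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. \emph{SIAM J. Numer. Anal.}, 54, 2016. arXiv:1505.00631.

\bibitem[Lepski(2013)]{Lepski2013}
O.~Lepski. Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. \emph{Ann. Statist.}, 41, 2013.

\bibitem[Matou\v{s}ek(1997)]{Matousek1997}
J.~Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel J. Math.}, 102, 1997.

\bibitem[Mazur(1929)]{Mazur1929}
S.~Mazur. Une remarque sur l'hom\'eomorphie des champs fonctionnels. \emph{Studia Math.}, 1, 1929.

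\bibitem[McDonald(2017)]{McDonald2017}
D.~J. McDonald. Minimax density estimation for growing dimension. In \emph{Proc. AISTATS}, PMLR 54, 194--203, 2017. arXiv:1702.08895.

\bibitem[Nemirovski(1985)]{Nemirovski1985}
A.~S. Nemirovski. Nonparametric estimation of smooth regression functions. \emph{Soviet J. Comput. Systems Sci.}, 23, 1985.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Varopoulos(1985)]{Varopoulos1985}
N.~Th. Varopoulos. Hardy--Littlewood theory for semigroups. \emph{J. Funct. Anal.}, 63, 1985.

\bibitem[Yatracos(1985)]{Yatracos1985}
Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.

\end{thebibliography}
\end{document}
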